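# The communication cost of constraint-coupled convex optimization at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many bits $m$ agents must exchange to solve, to accuracy $2^{-L}$, a convex program with private costs, private constraint sets and $p$ coupling constraints. Once a suitable price vector is known, $O(pL)$ bits tell each agent what to do. We show that finding a solution can cost $p$ times as much per agent. For normalized data, $p$ larger than an absolute constant and $L$ at least a constant multiple of $\log(mp)$, every randomized point-to-point protocol transmits $\Omega(mpL\min\{p,L/\log(mp)\})$ bits in the worst case. Local computation, message content and the number of rounds are unrestricted. We also give a deterministic dual decomposition algorithm that transmits $O(mp^2L\log(mp))$ bits, given exact local computation. For $L\ge p\log(mp)$, the communication cost is therefore $mp^2L$ up to a factor $O(\log(mp))$, for every $m\ge2$.

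## I. INTRODUCTION

In many networked systems, agents take private decisions and compete for a limited number of shared resources. Dual decomposition coordinates them by attaching a price to each resource. Falsone, Margellos, Garatti and Prandini [1] showed that this works over time-varying networks, with agents exchanging only their estimates of the prices. A main motivation for their scheme is economy of communication: a message has as many entries as there are coupling constraints, however large the local problems are.

Short messages do not by themselves make the total traffic small. Prices are a minimal way of *verifying* an allocation [2], but an algorithm has to *find* them, and in the classical model of price adjustment this calls for almost a whole Jacobian matrix [3]. One might hope that a large network avoids this expense. Only a few agents may actually determine the prices, and the others would then need to hear little more than the final result. We show that, at high accuracy, no protocol achieves this saving.

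Let $m$ be the number of agents, $p$ the number of coupling constraints and $\varepsilon=2^{-L}$ the accuracy. For minimizing a sum of two convex functions of $p$ variables, which is the form of the dual problem, Tsitsiklis and Luo [4] proved a lower bound of order $pL$ bits and an upper bound of order $p^2L(L+\log p)$, and left the gap open. Korhonen and Alistarh [5] obtained a lower bound of order $mpL$ for $m$ agents. Both lower bounds equal the cost of announcing the answer.

Vempala, Wang and Woodruff [6] considered exact solutions. For linear systems, their deterministic bound scales as $mp^2$ words, but randomization reduces it to about $p^2+mp$. Their randomized lower bound for linear programs has the same additive form. Further protocols and bounds appear in [7]. Sharp bounds on the number of rounds are known when iterates are confined to certain linear spans [8], [9], a restriction that we do not impose.

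Our contributions are the following.

1. For large $p$ and $L\ge C\log(mp)$, we prove a lower bound of order $mpL\min\{p,L/\log(mp)\}$ for randomized protocols. It exceeds the cost of announcing the prices as soon as $L/\log(mp)$ is large. For $L\ge p\log(mp)$ it is the product $mp^2L$.
2. We give an algorithm that matches this product up to a factor $O(\log(mp))$.
3. In the same range of accuracy, we transfer the lower bound to the problem of [4]. The quadratic dependence on the dimension is thus necessary there, for two agents and for any larger number.

Section II presents the problem, the algorithm and the results. Section III constructs the hard instances. Section IV contains the proofs, and Section V discusses what remains open.

## II. COMMUNICATION IN CONSTRAINT-COUPLED OPTIMIZATION

### A. Problem statement and proposed solution

The agents $i=1,\dots,m$, with $m\ge2$, face the program
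$$
\mathcal P:\quad f^\star=\min_{x_i\in X_i}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^m g_i(x_i)\le0, \tag{1}
$$
where $g_i$ takes values in $\mathbb R^p$ and only agent $i$ knows $(f_i,g_i,X_i)$. An *$\varepsilon$-solution* consists of decisions $x_i\in X_i$, each held by its own agent, such that
$$
\sum_i f_i(x_i)\le f^\star+\varepsilon,\qquad \Big\|\Big[\sum_i g_i(x_i)\Big]_+\Big\|\le\varepsilon .
$$
Norms of vectors are Euclidean, $\log$ is to base 2, and $L=\log(1/\varepsilon)$.

Our algorithm uses the double smoothing of [10]. With $\sigma=(\varepsilon/8m)^2$, define
$$
\phi_i(\lambda)=\frac\sigma2\|\lambda\|^2-\min_{x_i\in X_i,\ y_i\ge g_i(x_i)}\Big\{f_i(x_i)+\lambda^\top y_i+\frac\sigma2\|y_i\|^2\Big\}, \tag{2}
$$
and let $(x_i(\lambda),y_i(\lambda))$ attain the minimum. Algorithm 1 minimizes $\Phi=\sum_i\phi_i$ by cutting planes. Agent $i$ stores affine minorants $\ell_i^h$ of $\phi_i$, and everyone knows their sums $\ell^h=\sum_i\ell_i^h$. For an affine function $a$, write $\|a\|_\Lambda=\max_\Lambda|a|$.

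---

**Algorithm 1** Dual decomposition with incremental cuts

1. Let $\Lambda=\{\|\lambda\|\le3/\sqrt\sigma\}$, $\hat\lambda=0$, $u=m$ and $\ell_i^0\equiv-5/\sqrt\sigma$.
2. Compute $l=\min_\Lambda\max_h\ell^h$ and convex weights $w_h$ with $\sum_hw_h\ell^h\ge l$ on $\Lambda$. Set $\bar\ell_i=\sum_hw_h\ell_i^h$, $G=u-l$ and $\delta=G/(16p^2)$.
3. If $G\le\sigma^3$, or $\Lambda$ has smaller volume than a ball of radius $\sigma^2/\sqrt m$, stop and return $x_i(\hat\lambda)$.
4. Let $\lambda$ be the centroid of $\Lambda$. Let $a_i$ be the tangent of $\phi_i$ at $\lambda$, minus $\bar\ell_i$.
5. If some $\|a_i\|_\Lambda$ exceeds $16p^2G$, the first such agent scales $a_i$ down to this norm, and all others set $a_i=0$.
6. Round $a_i$ to an affine $\tilde a_i$ with $a_i-\delta/m\le\tilde a_i\le a_i$ on $\Lambda$. Make $\sum_i\tilde a_i$ known to all, and store $\ell_i^{\rm new}=\bar\ell_i+\tilde a_i$.
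7. If no scaling occurred and $\ell^{\rm new}(\lambda)+\delta<u$, set $u=\ell^{\rm new}(\lambda)+\delta$ and $\hat\lambda=\lambda$.
8. Replace $\Lambda$ by $\Lambda\cap\{\ell^{\rm new}\le u\}$ and go to step 2.

---

Only steps 5 and 6 involve communication. Sending differences from $\bar\ell_i$ keeps the message length independent of $L$. This extends the one-dimensional refinement scheme of [4]. Rounding cuts relative to the current region is also used in [6].

### B. Structural and communication assumptions

**Assumption 1.** [Convexity and compactness] Each $X_i$ is convex and compact, and $f_i$ and the components of $g_i$ are finite convex functions.

**Assumption 2.** [Normalization] On $X_i$, $|f_i|\le1$ and $\|g_i\|\le1$.

**Assumption 3.** [Constraint qualification] Some interior point of $X_1\times\dots\times X_m$ satisfies the coupling constraints, strictly in each component that is not affine.

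Up to scaling, these are the structural assumptions of [1].

**Assumption 4.** [Communication] A coordinator without data has a private link to each agent, and all parties share a random seed. At each step the coordinator stops, sends one bit to one agent, or requests one bit from one agent. Its action depends on the seed and all earlier steps. The replies and the final decision of an agent depend on the seed, its data and the steps on its own link. All these maps are Borel measurable.

The *cost* of a protocol is its largest possible number of steps. By relaying bits, the coordinator can emulate any fixed or time-varying network at twice the cost, provided that the order and destinations of transmissions are independent of the data or are written in the messages. As usual, silence and timing do not carry free information.

### C. Statement of the main results

Below, $c$ and $C$ are positive absolute constants.

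**Theorem 1.** [Lower bound] *Let $m\ge2$, $p\ge C$ and $L\ge C\log(mp)$. Suppose that a protocol obeying Assumption 4 returns an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Then its cost is at least*
$$
c\,mpL\,\min\Big\{p,\ \frac{L}{\log(mp)}\Big\}.
$$

**Theorem 2.** [Upper bound] *Under Assumptions 1–3 and for $L\ge\log(mp)$, Algorithm 1 returns an $\varepsilon$-solution and transmits $O(mp^2L\log(mp))$ bits. This holds under Assumption 4, and also on any known strongly connected graph whose links are available infinitely often. Moreover, there is a vector $\lambda$ of $O(pL)$ bits for which the decisions $x_i(\lambda)$ form an $\varepsilon$-solution.*

**Corollary 1.** [High accuracy] *Under Assumptions 1–4, for $m\ge2$, $p\ge C$ and $L\ge p\log(mp)$, the optimal cost lies between $c\,mp^2L$ and $C\,mp^2L\log(mp)$. The lower bound also holds for finding, with probability $2/3$, an $\varepsilon$-minimizer of a sum of $m$ private convex 1-Lipschitz functions on $[0,1]^p$.*

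### D. Sketch of the proof

Each agent holds random small balls at $k$ scales, and a ball matters only if it contains the optimal dual point. At each scale, one such ball is planted with one agent. It displaces the optimum, and so determines where the next ball must be sought. At every second scale the owner is random, so a constant fraction of the agents must be consulted again.

This is a form of pointer chasing [11]. Nested geometric versions appear in [12], [13], and hiding an input with a random agent is a standard device [14].

The main difficulty is to make *each* consultation cost $pL$ bits, although it reveals only about $L/k$ further digits of the solution. We let agent $i$ see the dual point through a rotation $R_i$ that no party knows. It arises as $V_i^\top U\approx2^{-L/2}R_i$, where agent 1 holds $U$ and agent $i$ holds $V_i$. Because of this cancellation, even a rough evaluation of $R_i$ in a fresh direction is expensive. We prove this by harmonic analysis on the orthogonal group.

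## III. A WORST-CASE EXAMPLE

### A. Parameters and data

We may assume that $L$ is an integer. Let $n$ be the largest multiple of 400 for which $d=40000n$ satisfies $2(d+1)\le p$. For a large absolute constant $C_1$, let $k$ be the largest even integer not exceeding $\min\{n/2,\ L/(32C_1\log(mp))\}$. Taking $C$ large ensures $n\ge2000$ and $k\ge2$. Put
$$
\eta=2^{-L/2},\qquad B=\eta^{-1/(16k)},\qquad r_t=B^{-2t}.
$$
Then $B\ge(mp)^{C_1}$ and $L\le16n\log B$. Hence any fixed polynomial in $m,p,L$ is smaller than any fixed positive power of $B$, once $C_1$ is large. We use this without further comment.

Start with independent matrices $U,V$, uniform in the Frobenius unit ball of $\mathbb R^{d\times n}$, and $R$, Haar distributed in $\mathrm O(n)$. Let $\pi$ be the probability law whose density with respect to this one is
$$
Z^{-1}\exp\big(-\|V^\top U-\eta R\|_F^2/(2\eta^4)\big). \tag{3}
$$
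Rotating the columns of $V$ shows that the average of the exponential over $(U,V)$ equals $Z$ for every $R$.

**Lemma 1.** *We have $Z\ge\eta^{3n^2}$ and $\pi\big(\|V^\top U/\eta-R\|_F>\sqrt\eta\big)\le\eta$.*

*Proof.* With probability $(4\sqrt n)^{-dn}$, a uniform $U$ is within $1/(4\sqrt n)$ of $[I\ 0]^\top/(2\sqrt n)$. Then $V_*=\eta U(U^\top U)^{-1}R^\top$ has norm at most $4n\eta$, and $V_*^\top U=\eta R$.

Split $V=V_\parallel+V_\perp$ along the range of $U$. The event $\|V_\parallel-V_*\|_F\le\eta^2$, $\|V_\perp\|_F\le1/2$ has probability at least $\eta^{2n^2}2^{-dn}$. On it, the exponential is at least $e^{-1/2}$. This proves the first claim. On the event in the second claim, (3) is at most $\eta^{-3n^2}e^{-1/(2\eta)}\le\eta$. ∎

Draw $U$ from its marginal under $\pi$. Given $U$, draw $(V_i,R_i)$, $i=1,\dots,m$, independently from the conditional law. Independently of these and of each other, draw for $t=1,\dots,k$:

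- a *table* $T_{i,t}$ for each agent, namely a homogeneous Poisson process in the unit ball of $\mathbb R^n$ with mean $1/B$ points per ball of radius $r_t$;
- a *key* $\kappa_t$, uniform in the unit ball of $\mathbb R^n$;
- an *owner* $i_t$, equal to 1 for odd $t$ and uniform in $\{2,\dots,m\}$ for even $t$.

Define
$$
\zeta_1=0,\qquad c_t=\zeta_t+r_t\kappa_t,\qquad \zeta_{t+1}=\zeta_t-\frac{r_t\kappa_t}{B-t}. \tag{4}
$$
Under the law $\mathbb P_s$, the point $R_{i_t}c_t$ is added to $T_{i_t,t}$ for each $t\le s$. We call these points *planted*. Agent $i$ receives $V_i$ and its tables, as unordered sets. Agent 1 also receives $U$.

### B. The program

Agent $i$ chooses weights $x_{i,t,b}\ge0$, $b\in T_{i,t}$, with $\sum_bx_{i,t,b}\le1/B$ for each $t$. It pays $\sum_{t,b}x_{i,t,b}(\|b\|^2-r_t^2)$. Agent 1 also chooses $(\alpha,z)$ in the unit ball of $\mathbb R^{1+d}$ and pays
$$
F(\alpha,z)=\max_{\|\zeta\|\le1}\big\{(\alpha-1)\|\zeta\|^2-2z^\top U\zeta/\eta\big\}.
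$$
The function $F$ is convex and $3/\eta$-Lipschitz. The coupling constraint is
$$
e:=\sum_{i,t,b}x_{i,t,b}\,(1,V_ib)-(\alpha,z)=0.
$$
To obtain the form (1), multiply all costs by $\eta/12$, write the constraint as $(e,-e)/4\le0$, and pad it with zero rows. Assumptions 1–3 hold, the last with small positive weights.

The total weight is at most $mk/B\le1/2$, so $e$ can always be made zero by changing $(\alpha,z)$. The Lipschitz bound then gives, for all local decisions,
$$
\sum_if_i\ \ge\ f^\star-\Big\|\Big[\sum_ig_i\Big]_+\Big\|. \tag{5}
$$

By (4), $\zeta_{s+1}=-\sum_{t\le s}c_t/(B-s)$. Therefore
$$
\Psi_s(\zeta):=-\|\zeta\|^2+\frac1B\sum_{t\le s}\big(\|\zeta-c_t\|^2-r_t^2\big)=v_s-\Big(1-\frac sB\Big)\|\zeta-\zeta_{s+1}\|^2,
$$
where $v_s$ depends only on the keys.

**Lemma 2.** *For $s\in\{k-1,k\}$, with $\mathbb P_s$-probability at least $0.99$,*
$$
|12f^\star/\eta-v_s|\le\sqrt\eta\qquad\text{and}\qquad v_k\le v_{k-1}-8\sqrt\eta .
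$$

*Proof.* Except with probability $m\eta+5nk/B+2mk/B\le0.01$, the following hold for all $i,t$:

- $\|V_i^\top U/\eta-R_i\|_F\le\sqrt\eta$;
- $\|\kappa_t\|\le1-5/B$;
- no unplanted point of $T_{i,t}$ is within $(1+3/B)r_t$ of $R_i\zeta_t$.

By the first property, the unscaled cost of a feasible point is within $\sqrt\eta$ of $\max_{\|\zeta\|\le1}J(x,\zeta)$, where
$$
J(x,\zeta)=-\|\zeta\|^2+\sum_{i,t,b}x_{i,t,b}\big(\|R_i\zeta-b\|^2-r_t^2\big).
$$
By (4), $\|\zeta_{s+1}-\zeta_t\|\le3r_t/B$ for all $t\le k$. Thus at $\zeta=\zeta_{s+1}$ the coefficient of every planted point is negative, and all other coefficients are nonnegative. Hence $J(x,\zeta_{s+1})\ge v_s$ for every $x$. Conversely, weight $1/B$ on the planted points and zero elsewhere gives $J(x,\cdot)=\Psi_s\le v_s$. This proves the first claim.

Finally, $\|\zeta_{k+1}-c_k\|\le(1-2/B)r_k$, so
$$
v_k=\Psi_k(\zeta_{k+1})\le v_{k-1}-2B^{-4k-2}\le v_{k-1}-8\sqrt\eta .\qquad∎
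$$

## IV. PROOFS OF THE MAIN RESULTS

### A. Evaluating the hidden rotation

Fix a subspace $E\subset\mathbb R^n$ of dimension $\nu=n/2$, and let $\pi_E$ be $\pi$ conditioned on the restriction $R|_E$. In fixed orthonormal bases, the restriction of $R$ to $E^\perp$ is a matrix $O\in\mathrm O(\nu)$, and $R$ is affine in $O$. Under $\pi_E$, the triple $(U,V,O)$ has density (3) with respect to the uniform and Haar laws. We write $dO$ for Haar probability measure and set $D=\lceil B^{3/2}\rceil$.

**Lemma 3.** *Let $\psi:\mathrm O(\nu)\to[0,1]$ be a polynomial of degree at most $D$ in the entries of $O$. For every product event $A=\{U\in\mathcal U,\ V\in\mathcal V\}$,*
$$
\mathbb E_{\pi_E}[1_A\,\psi(O)]\le B^{n^2/160}\,\pi_E(A)\int\psi\,dO+\eta^{17n^2}.
$$

*Proof.* Let $j=n/400$ and $D_0=80n^2$. Let $\mathcal L\subset L^2(\mathrm O(\nu))$ be the closed span of the functions $q(O)h(OS)$. Here $q$ is a polynomial of degree at most $D_0$, $h$ is bounded and measurable, and $S\in\mathbb R^{\nu\times j}$ has orthonormal columns. Write $\psi=\psi_0+\psi_1$ with $\psi_0\in\mathcal L$ and $\psi_1\perp\mathcal L$. Note that $\|\psi_1\|_1\le\|\psi\|_2\le1$.

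*The term $\psi_0$.* Let $\mathcal Q$ be the space of polynomials of degree at most $D$. Both $\mathcal L$ and $\mathcal Q$ are invariant under left and right translations. By the Peter–Weyl theorem [15], such subspaces are orthogonal sums of isotypic components. Their projections therefore commute, and $\psi_0$ is the projection of $\psi$ on $\mathcal M=\mathcal L\cap\mathcal Q$.

Let $\mathcal L'$ be defined like $\mathcal L$, with $h$ a polynomial of degree at most $D'=D+D_0$. We claim that any $\chi\in\mathcal Q$ orthogonal to $\mathcal L'$ is orthogonal to $\mathcal L$.

Complete $S$ to an orthogonal matrix $[S\ S']$, and put $X=OS$, $Y=OS'$. The conditional expectation of $\chi q$ given $X$ is its average under $Y\mapsto YO'$, $O'\in\mathrm O(\nu-j)$. By the first fundamental theorem of invariant theory [16], a polynomial invariant under this action is a polynomial in $X$ and $YY^\top$. Since $YY^\top=I-XX^\top$, the conditional expectation is a polynomial of degree at most $D'$ in $X$. It is orthogonal to all such polynomials, so it vanishes. This proves the claim, and hence $\dim\mathcal M\le\dim\mathcal L'$.

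There are at most $2^{\nu^2+D_0}$ monomials $q$ and at most $(D'+1)^{\nu j}$ monomials $h$. As a polynomial in $S$, each $h(OS)$ has at most $(D'+1)^{\nu j}$ coefficients. Since $D'+1\le B^2$,
$$
\dim\mathcal M\le2^{81n^2}B^{4\nu j}\le B^{n^2/160}.
$$
By invariance, an orthonormal basis $(e_l)$ of $\mathcal M$ satisfies $\sum_l|e_l(O)|^2=\dim\mathcal M$ for all $O$. Cauchy–Schwarz then gives $\|\psi_0\|_\infty\le\dim\mathcal M\int\psi\,dO$, which accounts for the first term of the lemma.

*The term $\psi_1$.* Let $\Xi\in\mathbb R^{n\times n}$ have independent centered Gaussian entries of variance $\eta^{-4}$. Writing the exponential in (3) as a characteristic function gives
$$
\mathbb E_{\pi_E}[1_A\psi_1]=Z^{-1}\,\mathbb E_\Xi[I_1I_2],
$$
$$
I_1=\mathbb E_{\rm unif}\big[1_A\,e^{\mathrm i\langle\Xi,V^\top U\rangle}\big],\qquad I_2=\int\psi_1\,e^{-\mathrm i\eta\langle\Xi,R\rangle}\,dO .
$$
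Both factors have modulus at most 1. We show that one of them is at most $\eta^{20n^2}$, so that Lemma 1 finishes the proof. Let $s_1\ge s_2\ge\dots$ be the singular values of $\Xi$.

Suppose $s_j\ge\eta^{-1/2}$. We use a continuous form of the inner-product bound of [17]. After rotating columns, the phase in $I_1$ is $\sum_ls_lu_l^\top v_l$. Fix the columns with $l>j$. By Plancherel's theorem, the Lebesgue integral over the other columns has modulus at most $\prod_{l\le j}(2\pi/s_l)^{d/2}$ times the volume of the unit ball of $\mathbb R^{dj}$. The unit ball of $\mathbb R^q$ has volume between $q^{-q/2}$ and 6. Hence
$$
|I_1|\le6^3(dn)^{dn}(2\pi\sqrt\eta)^{dj/2}\le\eta^{dj/5}=\eta^{20n^2}.
$$

Otherwise, $\Xi=\Xi_0+\Xi_1$ with $\operatorname{rank}\Xi_0<j$ and $\|\Xi_1\|_{\rm op}<\eta^{-1/2}$. The function $e^{-\mathrm i\eta\langle\Xi_0,R\rangle}$ has the form $h(OS)$. Its product with the Taylor polynomial of degree $D_0$ of $e^{-\mathrm i\eta\langle\Xi_1,R\rangle}$ lies in $\mathcal L$, and so contributes nothing to $I_2$. Since $|\eta\langle\Xi_1,R\rangle|\le n\sqrt\eta\le\eta^{1/4}$, the Taylor remainder gives $|I_2|\le\eta^{D_0/4}=\eta^{20n^2}$. ∎

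The next lemma shows that even a long preparation does not make a later evaluation of $R$ cheap.

**Lemma 4.** *Under $\pi_E$, let Alice know $U$ and Bob know $V$. They run a deterministic protocol for at most $n^2L$ steps. Both then learn an independent $\kappa$, uniform in the unit ball, and run at most $nL$ further steps. If Bob outputs $w$, then*
$$
\Pr\big(\|R\kappa-w\|\le2/B\big)\le B^{-n/40}.
$$

*Proof.* Project $w$ on the unit ball and round it to a $1/B$-net of size at most $(3B)^n$. Call the outcome a *success* if the error is now at most $3/B$. Let $P$ be the probability of success given $(U,V,O)$.

Run the first phase once. From the state reached, run $N=n/4$ copies of the second phase, with independent keys $\kappa^1,\dots,\kappa^N$. Call the keys *separated* if each is at distance at least $B^{-1/4}$ from the span of $E$ and the preceding keys. This span has codimension at least $n/4$, so each key violates the condition with probability at most $\gamma=2^nB^{-n/16}$. Consequently,
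$$
\Pr(\text{separated, and all copies succeed})\ge\mathbb E\,(P-\gamma)_+^N. \tag{6}
$$

Fix separated keys. The transcripts and the outputs $w^1,\dots,w^N$ partition the pairs $(U,V)$ into at most
$$
4^{n^2L+1}\big(4^{nL+1}(3B)^n\big)^N\le\eta^{-7n^2}
$$
product sets. To each of them attach
$$
\psi(O)=\Big(1-\frac1n\sum_{a\le N}\|R\kappa^a-w^a\|^2\Big)^D .
$$
The bracket lies in $[0,1]$, and it is affine in $O$ because $R$ is orthogonal. If all copies succeed, then $\psi\ge1/2$.

If one of the errors exceeds $B^{-1/2}$, then $\psi\le e^{-\sqrt B/n}$. To bound the measure of the remaining set, reveal $R\kappa^1,R\kappa^2,\dots$ in turn. Under Haar measure, $R\kappa^a$ is conditionally uniform on a sphere of dimension $\nu-a\ge n/4$ and radius at least $B^{-1/4}$. It falls within $B^{-1/2}$ of $w^a$ with probability at most $(4B^{-1/4})^{n/4}$. Thus
$$
\int\psi\,dO\le e^{-\sqrt B/n}+(4B^{-1/4})^{n^2/16}\le B^{-n^2/70}.
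$$
Summing Lemma 3 over the partition bounds the left side of (6) by
$$
2B^{-n^2/125}+2\eta^{10n^2}\le3B^{-n^2/125}.
$$
Jensen's inequality now gives $\mathbb EP\le\gamma+(3B^{-n^2/125})^{4/n}\le B^{-n/40}$. ∎

### B. Detecting a planted point

Fix a protocol of cost at most $mn^2L$. Set $\tau_0=0$. For odd $t$, set $\tau_t=\tau_{t-1}$. For even $t$, let $\tau_t$ be the first time, not before $\tau_{t-1}$, at which one of the following holds:

- the link of $i_t$ has been used $nL$ times since $\tau_{t-1}$;
- that link has been used at least $n^2L$ times in total;
- the protocol has stopped.

Let $W_t$ consist of the transcript up to $\tau_t$, the seed, and all the variables of Section III-A except the table $T_{i_t,t}$. Let $\delta_t$ be the total variation distance between the laws of $W_t$ under $\mathbb P_t$ and $\mathbb P_{t-1}$.

**Lemma 5.** $\delta_t\le3t/B$.

*Proof.* We have $\delta_1=0$ because $\tau_1=0$. Let $t\ge2$, and write $T=T_{i_t,t}$ and $R=R_{i_t}$.

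*The likelihood ratio.* Let $\mathcal T$ be the set of tables with which agent $i_t$, keeping its other data and the seed, gives the observed replies up to $\tau_t$. The agent can determine $\mathcal T$. Given all variables other than $T$, the observed transcript occurs exactly when $T\in\mathcal T$. With $\Pi$ the Poisson law of the table, define
$$
\varrho(b)=\frac{\Pi(T\cup\{b\}\in\mathcal T)}{\Pi(\mathcal T)},\qquad H=-\ln\Pi(\mathcal T).
$$
Then $\delta_t=\mathbb E_{t-1}(1-\varrho(Rc_t))_+$. Under $\mathbb P_{t-1}$ the key $\kappa_t$ is unused, so $Rc_t$ is conditionally uniform in the ball of radius $r_t$ about $R\zeta_t$.

Call a point $w$, with $\|w\|<1/2$, *exposed* if the average of $(1-\varrho)_+$ over the ball of radius $r_t$ about $w$ exceeds $1/B$. Given the other variables, there are at most $2^{mn^2L+1}$ transcripts. Hence $\mathbb P_{t-1}(H>B)\le2^{mn^2L+1}e^{-B}\le1/B$, and
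$$
\delta_t\le\frac2B+\mathbb P_{t-1}(\mathcal E),\qquad\mathcal E=\{H\le B\text{ and }R\zeta_t\text{ is exposed}\}. \tag{7}
$$

*Few places are exposed.* Let $\mu$ be the intensity measure of $\Pi$, and let $S$ be a Borel set. The Mecke formula [18] gives
$$
\int_S\varrho\,d\mu=\mathbb E_\Pi\big[\,|T\cap S|\ \big|\ \mathcal T\,\big].
$$
Also $\mathbb E_\Pi e^{-\theta|T\cap S|}\le e^{-\mu(S)(\theta-\theta^2/2)}$ for $\theta>0$. Conditioning on $\mathcal T$ and applying Jensen's inequality with $\theta=1/B$ yields
$$
\int_S(1-\varrho)\,d\mu\le\frac{\mu(S)}{2B}+BH .
$$
Take $M$ exposed points with disjoint balls, and let $S$ be the part of their union where $\varrho<1$. Then $M/B^2\le M/(2B^2)+BH$. So if $H\le B$, agent $i_t$ can list at most $2B^4$ points such that every exposed point is within $2r_t$ of one of them. The exposed set is open, so a greedy choice among rational points makes this list measurable.

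*A fresh key.* Define a law $\mathbb Q$ as follows. Draw $W_{t-1}$ under $\mathbb P_{t-2}$. Draw the missing table $T_{i_{t-1},t-1}$ with its planted point, conditionally on the observed replies of its owner (arbitrarily, if these have probability zero). Then continue the protocol.

This completion is the conditional law under $\mathbb P_{t-1}$, so $\mathbb P_{t-1}(\mathcal E)\le\delta_{t-1}+\mathbb Q(\mathcal E)$. Under $\mathbb Q$, the key $\kappa_{t-1}$ is independent of the rest of $W_{t-1}$. By (4), if $w$ is within $2r_t$ of $R\zeta_t$, then
$$
\Big\|R\kappa_{t-1}-\frac{B-t+1}{r_{t-1}}\,(R\zeta_{t-1}-w)\Big\|\le\frac2B. \tag{8}
$$

Consider first the event $\tau_t=\tau_{t-1}$. Since $i_t\ne i_{t-1}$, both this event and, on it, the list are determined by the rest of $W_{t-1}$. Each listed point therefore satisfies (8) with probability at most $(2/B)^n$.

On the event $\tau_t>\tau_{t-1}$, the index $t$ is even, and we apply Lemma 4. Fix the owners, the keys $\kappa_1,\dots,\kappa_{t-2}$, a subspace $E$ of dimension $n/2$ containing these keys, and $R|_E$. This determines $R\zeta_{t-1}$ and all planted points of agent $i_t$.

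Bob plays agent $i_t$. Alice plays the coordinator and all other agents, whose matrices she generates from $U$. All auxiliary randomness is independent of $(U,V_{i_t},R,\kappa_{t-1})$ and can be fixed.

They run the protocol to $\tau_{t-1}$, giving up if Bob's link reaches $n^2L$ steps. They then learn $\kappa_{t-1}$. Alice redraws the missing table, which belongs to agent 1, and they continue to $\tau_t$. This takes at most $nL$ steps on Bob's link. By Lemma 4, each position of his list satisfies (8) with probability at most $B^{-n/40}$.

Altogether, $\mathbb Q(\mathcal E)\le2B^4\big((2/B)^n+B^{-n/40}\big)\le1/B$. By (7), $\delta_t\le\delta_{t-1}+3/B$. ∎

### C. Proofs of Theorem 1 and Corollary 1

**Proposition 1.** *Suppose that on every instance of Section III the coordinator estimates $f^\star$ to within $3\varepsilon$ with probability at least $2/3$. Then the cost is at least $k(m-1)nL/250$.*

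*Proof.* Since $k\le n$, we may assume that the cost is at most $(m-1)n^2L/10$.

Let $Y_t$ consist of the seed, the owners, the keys and the transcript up to $\tau_t$. It is a function of $W_s$ for every $s\ge t$. By Lemma 5, its laws under $\mathbb P_k$ and $\mathbb P_{t-1}$ differ by at most $3k^2/B\le0.01$.

Consider the event that the protocol has stopped by $\tau_k$ and that $12/\eta$ times its estimate is below $v_{k-1}-4\sqrt\eta$. This event is determined by $Y_k$. Since $36\varepsilon/\eta\le\sqrt\eta$, Lemma 2 shows that its $\mathbb P_{k-1}$-probability is at most $1/3+0.01$. Likewise, its $\mathbb P_k$-probability is at least $2/3-0.01-\mathbb P_k(\text{running at }\tau_k)$. Therefore
$$
\mathbb P_k(\text{running at }\tau_k)\ge0.3 .
$$

Let $t$ be even and $\Theta=(m-1)nL/10$. At most a tenth of the links $2,\dots,m$ ever reach $n^2L$ steps. At most a tenth of them are used $nL$ times in the $\Theta$ steps after $\tau_{t-1}$. Under $\mathbb P_{t-1}$, the owner $i_t$ is uniform and independent of the execution and of $\tau_{t-1}$. Hence
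$$
\mathbb P_{t-1}(\text{running at }\tau_t,\ \ \tau_t-\tau_{t-1}\le\Theta)\le0.2 .
$$
This event is determined by $Y_t$, so $\mathbb P_k(\tau_t-\tau_{t-1}>\Theta)\ge0.3-0.2-0.01=0.09$. Summing over the $k/2$ even indices gives $\mathbb E_k\tau_k\ge0.045\,k\Theta\ge k(m-1)nL/250$. ∎

*Proof of Theorem 1.* By (5), the cost of an $\varepsilon$-solution is within $\varepsilon$ of $f^\star$. Let each agent report its own cost to accuracy $\varepsilon/m$, which takes at most $2mL$ steps in total. Proposition 1 then applies. As $n\ge2000$, the original protocol has cost at least $k(m-1)nL/500$. The definitions of $n$ and $k$ give the theorem. ∎

*Proof of Corollary 1.* The first statement follows from Theorems 1 and 2.

For the second, let $\varphi_i(\lambda)=\min_{X_i}\{f_i+\lambda^\top g_i\}$. The functions $-\varphi_i$ are convex and 1-Lipschitz. By (5) and the minimax theorem, $f^\star=\max_{[0,1]^p}\sum_i\varphi_i$ on our instances. A party holding an $\varepsilon$-maximizer can round it and distribute it, and the agents can return their values of $\varphi_i$. This estimates $f^\star$ to within $3\varepsilon$ in $O(mpL)$ further steps. Here $k=\Omega(p)$, so Proposition 1 gives the claim for large $p$. ∎

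### D. Proof of Theorem 2

*Primal recovery.* Each $\phi_i$ is convex, with $(2/\sigma)$-Lipschitz gradient $\sigma\lambda-y_i(\lambda)$. For an optimal $x^\star$, put $y_i^\star=g_i(x_i^\star)-\frac1m\sum_jg_j(x_j^\star)$. These vectors are admissible in (2), sum to zero and have norm at most 2. Thus
$$
\Phi(\lambda)\ge\frac{m\sigma}2\|\lambda\|^2-2m,\qquad
\sum_if_i(x_i(\lambda))\le f^\star+2m\sigma-\lambda^\top\sum_iy_i(\lambda).
$$
Also $\Phi(0)\le m$. Suppose that
$$
\Phi(\lambda)\le\min\Phi+\sigma^3. \tag{9}
$$
Then $\|\lambda\|\le3/\sqrt\sigma$ and $\|\nabla\Phi(\lambda)\|\le2m\sigma$. Since $\sum_iy_i(\lambda)=m\sigma\lambda-\nabla\Phi(\lambda)$, the constraint violation is at most $5m\sqrt\sigma$ and the excess cost is at most $8m\sqrt\sigma=\varepsilon$. So (9) yields an $\varepsilon$-solution.

Condition (9) holds on the ball of radius $\sigma^2/\sqrt m$ about the minimizer. This ball contains a point of $O(pL)$ bits, which proves the last assertion of the theorem.

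*Correctness.* Each $\ell_i^{\rm new}$ lies, on $\Lambda$, below a convex combination of $\bar\ell_i$ and a tangent of $\phi_i$. By induction, all $\ell_i^h$ are minorants on $\Lambda$. If no scaling occurs, then $\Phi(\lambda)\le\ell^{\rm new}(\lambda)+\delta$, so $\Phi(\hat\lambda)\le u$ throughout.

It follows that $\Lambda$ always contains $\{\Phi\le u\}$ and that $l\le\min\Phi$. Either stopping test therefore implies (9) for $\hat\lambda$.

*Number of iterations.* We use two classical facts about a convex body $\Lambda\subset\mathbb R^p$ with centroid $\lambda$. A halfspace containing $\lambda$ contains at least a fraction $1/e$ of the volume [19]. Moreover, $\lambda-\Lambda\subset p(\Lambda-\lambda)$ [20].

Given an affine $a$, shrink $\Lambda\cap\{a\ge a(\lambda)\}$ by the factor $1-1/(2p)$ towards a maximizer of $a$. The two facts show that
$$
a\ \ge\ a(\lambda)+\frac{\|a-a(\lambda)\|_\Lambda}{2p^2} \tag{10}
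$$
on at least a fraction $1/(2e)$ of $\Lambda$. There are three cases.

- *Scaling occurs.* The scaled function has $a_i(\lambda)\ge0$ and norm $16p^2G$. By (10), $\ell^{\rm new}\ge l+8G-\delta>u$ on a fraction $1/(2e)$ of $\Lambda$, which step 8 removes.
- *No scaling, and $\|\ell^{\rm new}-\ell^{\rm new}(\lambda)\|_\Lambda>G/4$.* After step 7, $\ell^{\rm new}(\lambda)\ge u-\delta$. By (10), step 8 again removes a fraction $1/(2e)$.
- *Otherwise.* After step 7, $\ell^{\rm new}\ge u-G/2$ on $\Lambda$, so the gap is at least halved.

Neither the gap nor the volume ever increases. The algorithm thus stops after $O(p\log(m/\varepsilon))=O(pL)$ iterations.

*Bits per iteration.* By Auerbach's lemma, the affine functions have a basis of $p+1$ unit vectors for $\|\cdot\|_\Lambda$ in which every coordinate is bounded by the norm. All agents compute the same basis.

In step 6, agent $i$ rounds the coordinates of $a_i-\delta/(2m)$ to multiples of $\delta/(2m(p+1))$. The resulting integers, and their sums over any set of agents, have $O(\log(mp))$ bits. Steps 5 and 6 can therefore be carried out with $O(mp\log(mp))$ bits, either through the coordinator or along spanning trees directed into and out of one agent. ∎

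## V. CONCLUDING REMARKS

For large $p$ and $L\ge p\log(mp)$, we have determined the communication cost of constraint-coupled convex optimization up to a logarithmic factor. In the worst case, the average agent must exchange the equivalent of $\Omega(p)$ price vectors at full precision. A method that sends only cuts in the dual space nearly attains this bound, so the decision in [1] to exchange dual information alone can be made at almost no loss.

Several questions remain. When $\varepsilon$ is inverse polynomial in $mp$, Theorem 1 gives only $\Omega(mpL)$, and we do not determine the cost in that range. Our constants are large. Our hard agents have polyhedral sets with exponentially many vertices, and agents with short descriptions may be much cheaper to coordinate. Finally, Algorithm 1 assumes exact centroids and exact local solutions, and we have not optimized its computational cost.
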